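# Supervised Clustering of Linearly Separable Clusters in Polynomial Time, for Every Constant Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised clustering, an algorithm proposes clusterings of $m$ points and a teacher replies that some cluster should be split or that two clusters should be merged. Awasthi and Bosagh Zadeh asked for an algorithm that clusters linear separators in this model. We give an efficient one for every constant margin. Suppose that, after deleting $\nu$ points, the convex hulls of any two of the $k$ target clusters in $\mathbb R^d$ are at distance at least $\gamma$ times the smaller of their diameters. Our randomized algorithm recovers the target exactly, with $(k+\nu)^{O(1/\gamma^2)}\log m$ expected queries and running time $d\,m^{O(1/\gamma^2)}$.

We also treat arbitrary metrics. For every fixed $\alpha>1$, a target satisfying $\alpha$-center proximity, with centers among the data, can be found in polynomial time with $\mathrm{poly}(k)\log m$ queries. Finally, we give an attribute efficient algorithm for disjunctions, and a quasi-polynomial time algorithm under average attraction with a constant gap.

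## 1 Introduction

A data set usually admits many reasonable clusterings, and only its user knows which one is wanted. Consider an editor who wants a large archive of articles grouped by story. She can notice that a proposed group mixes two stories, or that two groups cover the same story. She cannot be expected to sort a mixed group by hand. Balcan and Blum [BB08] formalized this kind of interaction. The algorithm shows a clustering to a teacher, who answers with one *split* or *merge* request of her own choosing. With $m$ points and $k$ target clusters, the aim is a running time polynomial in $m$ and a number of queries polynomial in $k$, $\log m$ and the description length of a cluster.

The number of queries alone is well understood for finite classes. Awasthi and Bosagh Zadeh [AZ10] showed that $k\log|C|$ queries suffice when the clusters come from a concept class $C$. Emamjomeh-Zadeh and Kempe [EK17] placed a bound of this order in a general framework for interactive learning. These algorithms keep track of all candidate clusterings, which takes time exponential in $k$.

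Computationally efficient algorithms are known in more restricted settings. They exist for intervals and disjunctions [BB08], for rectangles and separators of known slopes in constant dimension [AZ10], and for linear functionals and hyperplanes [LR15]. They also exist under strict separation [AZ10] and stability [ABV17]. Each of these last two properties makes the target a pruning of one tree that can be built without the teacher. On the negative side, Lelkes and Reyzin [LR15] proved cryptographic hardness for formulas, automata and threshold circuits.

Linear separators are the first open problem listed in [AZ10]. For clusters at distance $\gamma$ in the unit ball of $\mathbb R^d$, that paper gives a bound of $O((\sqrt d/\gamma)^d)$ queries. In classification, a margin removes the dependence on the dimension, but the usual arguments do not transfer. A split request may be caused by one unidentified point in a huge cluster, so it gives the Perceptron no example to update on. Requests also never say which target cluster they concern. Enumeration is too slow, since a single cluster can have $k-1$ facets.

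### 1.1 Contributions

Our main result (Theorem 3.1) is that linear separators can be clustered efficiently for every constant margin, with any number of clusters and in any dimension. The query bound is $k^{O(1/\gamma^2)}\log m$. The margin between two clusters is measured against the smaller of their diameters, so the clusters may live at very different scales. If $\nu$ points violate the margin, we replace $k$ by $k+\nu$, and these points are also clustered correctly. To our knowledge, no earlier algorithm was polynomial in both $k$ and $d$ and logarithmic in $m$ in its queries, and also ran in polynomial time. We do not solve the problem without a margin.

We then continue the study of data properties begun in [AZ10]. A standard property of center-based clusterings is $\alpha$-center proximity, which follows from $\alpha$-perturbation resilience [ABS12]. Without a teacher, resilient instances can be solved for $\alpha\ge2$ [AMM17], while $k$-median under $\alpha$-center proximity is NP-hard for every $\alpha<2$ [BR14]. We show that with a teacher, every fixed $\alpha>1$ allows polynomial time and $\mathrm{poly}(k)\log m$ queries, in any metric, when the centers are data points (Theorem 4.2). Related margin conditions have been studied with same-cluster queries [AKB16, BCLP21]. There the algorithm chooses which points to ask about, whereas here the teacher chooses the feedback.

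The same method gives two further results. Theorem 4.3 handles the average attraction property of [BBV08] in quasi-polynomial time when the gap is constant. Theorem 2.2 gives the attribute efficient algorithm for disjunctions requested in the fourth open problem of [AZ10]. All of our algorithms also work in the dynamic model of that paper, over a finite domain.

Our approach is to learn which *sets* of points lie inside a single cluster. We decide this in two stages: find the cluster of one point of the set, and then test the whole set against that cluster. The second stage must be exact. The first stage concerns only one point and may occasionally err, so a random projection to about $\log k/\gamma^2$ dimensions suffices for it. We express the two stages together as one linear threshold function of small weight.

The tools are classical. We use Littlestone's multiplicative updates [Lit88], Novikoff's Perceptron bound [Nov62], and the weighting of decision lists with few alternations (compare [DH94]). Random projection was used to learn intersections of large margin halfspaces from labeled examples in [AV06, KS08]. Projection followed by grids comes from approximate nearest neighbor search [IM98, Har01], and randomized rounding of projections appears in [AK17].

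## 2 The model

We work in the model of [BB08]. A set $S$ of $m$ distinct points is partitioned into unknown target clusters $C_1,\dots,C_k$, with $k\ge2$. A nonempty set $h\subseteq S$ is *pure* if it lies in one target cluster, and *impure* otherwise. Each round has two steps.

1. The algorithm proposes a partition $\{h_1,\dots,h_J\}$ of $S$, with any number of parts.
2. If this is the target, the interaction ends. Otherwise the teacher requests $split(h_i)$ for an impure $h_i$, or $merge(h_i,h_j)$ for a pair whose union is pure.

We count requests as queries. The target is fixed in advance, and the teacher chooses adversarially among the valid requests. The *trivial algorithm* starts from singletons and obeys every merge, so it uses fewer than $m$ queries.

Our algorithms are given $k$ and the parameters of the assumption in question. Running times count operations on real numbers, including rounding and sampling. We fix an order on $S$ and write $x(h)$ for the first point of $h$.

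### 2.1 A generic algorithm for a list of features

A *feature* is a function from nonempty subsets of $S$ to $\{0,1\}$. The *weight* of a combination $g=\sum_j a_j\phi_j$ of features is $\sum_j|a_j|$. We say that $g$ *decides purity* if, for all $h$ with $|h|\ge2$, we have $g(h)\ge1$ when $h$ is pure and $g(h)\le-1$ when $h$ is impure.

The algorithm below takes features $\phi_1,\dots,\phi_N$ and a number $W\ge1$. Step 3 is a greedy version of the choice of maximal sets in the generic algorithm of [AZ10].

1. Set $\eta=1/(2W)$. Give each of the $2N$ signed features $\psi\in\{\pm\phi_1,\dots,\pm\phi_N\}$ the mass $p_\psi=1$.
2. Say that $h$ is *predicted pure* if $\sum_\psi p_\psi\psi(h)\ge0$.
3. Start from singletons. While the union of some two clusters is predicted pure, merge them. Propose the result.
4. On $split(h)$, set $y=-1$. On $merge(h',h'')$, set $h=h'\cup h''$ and $y=1$.
5. Multiply every $p_\psi$ by $1+\eta y\psi(h)$ and return to step 2.

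**Theorem 2.1.** *If some combination of weight at most $W$ decides purity, the algorithm finds the target with at most $4W^2\ln(2N)$ queries. Each round uses $O(m^3N)$ feature evaluations and arithmetic operations.*

*Proof.* Every proposed cluster with at least two points is predicted pure, and no union of two proposed clusters is. So every request identifies a set $h$, with $|h|\ge2$, on which the prediction was wrong. In particular $y\sum_\psi p_\psi\psi(h)\le0$. Hence the total mass never increases, and $p_\psi\le 2N$ throughout.

Normalizing the combination that decides purity gives a probability distribution $q$ on signed features such that $y\sum_\psi q_\psi\psi(h)\ge1/W$ at every request. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. After $Q$ requests, therefore,
$$\ln(2N)\ \ge\ \sum_\psi q_\psi\ln p_\psi\ \ge\ Q\left(\frac{\eta}{W}-\eta^2\right)=\frac{Q}{4W^2}.$$
Step 3 makes fewer than $m$ merges and examines at most $m^2$ pairs for each. $\square$

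### 2.2 An attribute efficient algorithm for disjunctions

Let $S\subseteq\{0,1\}^n$. Suppose that each target cluster consists of the points of $S$ satisfying some disjunction of at most $r$ literals.

**Theorem 2.2.** *Such a target can be found in polynomial time with $O(k^2r^2\log(2n))$ queries.*

*Proof.* For literals $a,b$, let $\phi_{a,b}(h)=1$ if some point of $h$ satisfies $a$ and some point of $h$ satisfies $b$. A set $h$ is impure exactly when $\phi_{a,b}(h)=1$ for some $a$ and $b$ taken from the disjunctions of two different clusters. So impurity is a disjunction of at most $k^2r^2$ out of $4n^2$ features.

Winnow learns a disjunction of $s$ out of $N$ variables with $O(s\log N)$ mistakes [Lit88]. Use its predictions in step 3. As in the previous proof, every request supplies a mistake. $\square$

## 3 Clustering linear separators

Let $S\subset\mathbb R^d$, $0<\gamma\le1$ and $0\le\nu\le m$. We make the following assumption.

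**RELATIVE MARGIN $\gamma$ WITH $\nu$ EXCEPTIONS.** There is an unknown set $O$ of at most $\nu$ points such that any two nonempty sets $C_i'=C_i\setminus O$ and $C_j'=C_j\setminus O$, with $i\neq j$, satisfy
$$\operatorname{dist}(\operatorname{conv}C_i',\operatorname{conv}C_j')\ \ge\ \gamma\cdot\min(\operatorname{diam}C_i',\operatorname{diam}C_j').$$

### 3.1 An algorithm for clustering with a margin

A *hierarchy* is a family of nonempty subsets of $S$, called *nodes*, in which any two nodes are nested or disjoint. We require it to contain $S$ and all singletons. It has fewer than $2m$ nodes.

Let $c>0$ be the absolute constant in inequalities (1) and (2) below. Put
$$K=k(2\nu+1),\qquad D=\left\lceil\frac{\ln(16kK)}{c\gamma^2}\right\rceil,\qquad M=k\cdot29^D+\nu+1,\qquad T=24Km.$$
Let $\Lambda=\{2^{\lfloor\log_2\|x-y\|\rfloor}:x\ne y\in S\}$ and $\Delta=\max\Lambda$. The algorithm is as follows.

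1. Let $\mathcal H$ consist of all sets
$$\{z\in S:\ \|z-a\|\le\|b-a\|\ \text{ and }\ \langle v,z\rangle\le\langle v,e\rangle\}$$
and their complements in $S$. Here $a,b,e\in S$, and $v$ is a sum of at most $4/\gamma^2$ differences of points of $S$.
2. Draw $T$ independent hierarchies in the following way. Choose a $D\times d$ matrix $G$ of independent standard Gaussians and a uniform shift $\tau\in[0,\Delta)^D$, and put $f(x)=Gx+\tau$. A *cube of side* $\lambda\in\Lambda$ is a set $\lambda(z+[0,1)^D)$ with $z\in\mathbb Z^D$. The nodes are $S$, the singletons, and the nonempty sets $S\cap f^{-1}(Q)$ for all cubes $Q$. They form a hierarchy because the grids are nested.
3. Take the constant feature $1$ and the features
$$\mathbf 1[x(h)\in B]\cdot\mathbf 1[\,|h\setminus H|\ge s\,],$$
where $B$ is a node of one of the hierarchies, $H\in\mathcal H$ and $1\le s\le\nu+1$.
4. Run the algorithm of Section 2.1 with $W=8KM+3$. If it exceeds the bound of Theorem 2.1, finish with the trivial algorithm.

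**Theorem 3.1.** *Suppose the target has relative margin $\gamma$ with $\nu$ exceptions. The algorithm always finds the target, in time $d\,m^{O(1/\gamma^2)}$. With probability at least $1-2^{-m}$, and also in expectation, it uses at most*
$$(k+\nu)^{O(1/\gamma^2)}\log m$$
*queries.*

Subsets of the unit ball have diameter at most 2, and a Gram matrix can be factored to give coordinates in $\mathbb R^m$. So the theorem applies to kernels.

**Corollary 3.2.** *Suppose the points lie in the unit ball of a Hilbert space and are given by their Gram matrix. If every two target clusters are separated by a slab of width $\gamma$, the target can be found in time $m^{O(1/\gamma^2)}$ with $k^{O(1/\gamma^2)}\log m$ expected queries.*

The margin must separate convex hulls, and not merely points as in Theorem 6.5 of [AZ10]. The unit ball contains $m=2^d$ points at mutual distance at least $1/2$, so every 2-clustering of them has pointwise margin $1/2$. There are at most $m^2$ possible requests in a round. Counting transcripts shows that $\Omega(m/\log m)$ queries are then needed.

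We prove Theorem 3.1 through three lemmas. The tests and namings that appear in them are used only in the analysis, and the algorithm never has to find them.

### 3.2 Combining tests and hierarchies

A *test* for $C_i$ is a combination $u_i$ of features such that $u_i(h)=0$ when $h\subseteq C_i$, and $u_i(h)\ge1$ otherwise.

A *naming* of a hierarchy chooses some nodes, including $S$, and gives each a name in $\{1,\dots,k\}$. Its *size* is the number of chosen nodes. Each point inherits the name of the smallest chosen node containing it. A point of $C_i$ is *misnamed* if it inherits a name other than $i$.

**Lemma 3.3.** *Suppose every cluster has a test of weight at most $K$ over a list $\Phi$ of features. Suppose $T$ hierarchies have namings of size at most $M$, and every point is misnamed in at most $T/(2K)$ of them. Then purity is decided by a combination of weight at most $8KM+3$ of the constant feature and the features $\mathbf 1[x(h)\in B]\,\phi(h)$, where $B$ is a node and $\phi\in\Phi$.*

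*Proof.* Let $n_t(x)$ be the name that $x$ inherits in the $t$-th hierarchy, and set
$$\sigma(h)=\frac1T\sum_{t=1}^Tu_{n_t(x(h))}(h).$$
If $h$ is impure, it lies in no cluster. Every term is then at least 1, whatever the names are, so $\sigma(h)\ge1$. If $h$ is pure, each term in which $x(h)$ is correctly named is 0, and each other term is at most $K$. So $\sigma(h)\le1/2$. Thus $3-4\sigma$ decides purity.

To bound its weight, fix $t$. For a chosen node $B$, let $u_B$ be the test corresponding to its name. Let $u_B^+$ be the test of the smallest chosen node strictly containing $B$, with $u_S^+=0$. The chosen nodes containing $x(h)$ form a chain, so the following sum telescopes:
$$u_{n_t(x(h))}(h)=\sum_{B\text{ chosen}}\mathbf 1[x(h)\in B]\,\bigl(u_B(h)-u_B^+(h)\bigr).$$
The right side has weight at most $2KM$. The same holds for its average $\sigma$. $\square$

### 3.3 Constructing the tests

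**Lemma 3.4.** *Under the assumption of Theorem 3.1, every cluster has a test of weight at most $K=k(2\nu+1)$ over the features $\mathbf 1[|h\setminus H|\ge s]$, where $H\in\mathcal H$ and $1\le s\le\nu+1$.*

*Proof.* Taking $v=0$ shows that $\mathcal H$ contains $S$, all singletons, and their complements.

We first find, for all $i\ne j$, a set $H_{ij}\in\mathcal H$ that contains $C_i'$ and misses $C_j'$. This is immediate if one of the two sets has at most one point. Otherwise, since $\mathcal H$ is closed under complements, we may assume that $r=\operatorname{diam}C_i'\le\operatorname{diam}C_j'$.

Pick $a\in C_i'$, and let $b$ be a point of $C_i'$ farthest from $a$. Consider the vectors
$$Z=\{y-x:\ x\in C_i',\ y\in C_j',\ \|y-a\|\le\|b-a\|\}.$$
They have norm at most $2r$. By the margin assumption, some unit vector $w$ has $\langle w,z\rangle\ge\gamma r$ for all $z\in Z$.

Start with $v=0$, and add to $v$ any $z\in Z$ with $\langle v,z\rangle\le0$, for as long as one exists. After $t$ additions,
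$$t\gamma r\le\langle w,v\rangle\le\|v\|\le2r\sqrt t.$$
So the process stops with $t\le4/\gamma^2$, and then $\langle v,z\rangle>0$ for all $z\in Z$. Let $e$ maximize $\langle v,\cdot\rangle$ over $C_i'$. The set defined by $a,b,v,e$ in step 1 contains $C_i'$ and misses $C_j'$, as required.

Now define
$$u_i(h)=\sum_{j\ne i}\Bigl(\min\bigl(|h\setminus H_{ij}|,\nu+1\bigr)-|(h\cap O)\setminus H_{ij}|\Bigr)+|(h\cap O)\setminus C_i|.$$
Since $|O|\le\nu$, the $j$-th summand is 0 if $h\setminus H_{ij}\subseteq O$, and at least 1 otherwise. A point outside $O$ lies in every $H_{ij}$ exactly when it lies in $C_i$. The last term checks the points of $O$. Hence $u_i$ is a test for $C_i$.

Each minimum is a sum of $\nu+1$ features. The other terms are sums of at most $\nu$ indicators $\mathbf 1[o\in h]$, and such an indicator is the feature with $H=S\setminus\{o\}$ and $s=1$. The weight is at most $(k-1)(2\nu+1)+\nu\le K$. $\square$

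### 3.4 Naming a random hierarchy

We use two concentration bounds. There is an absolute constant $c>0$ such that, for every fixed vector $v$,
$$\Pr\Bigl[\tfrac12\sqrt D\,\|v\|\le\|Gv\|\le2\sqrt D\,\|v\|\Bigr]\ \ge\ 1-2e^{-cD}.\tag{1}$$
Next, let $\|w\|=1$, $\|v\|\le8r$ and $0<\lambda\le r$. Let $\xi$ be uniform in $[-\lambda/2,\lambda/2]^D$ and independent of $G$. Then
$$\Pr\Bigl[\bigl|\tfrac1D\langle Gw,Gv+\xi\rangle-\langle w,v\rangle\bigr|<\gamma r/2\Bigr]\ \ge\ 1-2e^{-c\gamma^2D}.\tag{2}$$

Both follow from Bernstein's inequality, in the following form [Ver18, Sections 2.7–2.8]. Suppose $Y$ is a product of two, possibly dependent, variables of subgaussian norms at most $A$ and $A'$. For $0<t\le1$, the average of $D$ independent copies of $Y$ deviates from its mean by $tAA'$ or more with probability at most $2e^{-\Omega(t^2D)}$.

For (1), take $Y=\langle g,v\rangle^2$, where $g$ is the first row of $G$. For (2), take $Y=\langle g,w\rangle(\langle g,v\rangle+\xi_1)$. Its mean is $\langle w,v\rangle$, and its factors have subgaussian norms $O(1)$ and $O(r)$.

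**Lemma 3.5.** *Under the assumption of Theorem 3.1, each outcome of the random hierarchy in step 2 can be given a naming of size at most $M$, so that every fixed point is misnamed with probability at most $1/(4K)$.*

*Proof.* Number the nonempty sets $C_i'$ in nondecreasing order of their diameters $r_i$. All indices below refer to these sets. Pick $a_i\in C_i'$.

If $r_i>0$, let $\lambda_i=2^{\lfloor\log_2r_i\rfloor}$. Then $\lambda_i\in\Lambda$ and $r_i/2<\lambda_i\le r_i$. For each $j>i$, the margin gives a unit vector $w_{ij}$ and a number $\theta_{ij}$ such that
$$\langle w_{ij},x-a_i\rangle\le\theta_{ij}\ \text{ on }C_i',\qquad\langle w_{ij},x-a_i\rangle\ge\theta_{ij}+\gamma r_i\ \text{ on }C_j'.$$

*The naming.* If $r_i=0$, then $i$ *claims* the node $\{a_i\}$. If $r_i>0$, then $i$ claims every cube of side $\lambda_i$ whose center $z$ satisfies both of the following:
$$\|z-f(a_i)\|\le3r_i\sqrt D,\tag{3}$$
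$$\tfrac1D\langle Gw_{ij},z-f(a_i)\rangle\le\theta_{ij}+\gamma r_i/2\quad\text{for all }j>i.\tag{4}$$
It also claims the nodes defined by these cubes.

Choose all claimed nodes. Name each by the least $i$ that claims a node containing it. If $S$ was not chosen, add it with any name. Finally, choose $\{o\}$ for each $o\in O$ and give it its correct name, overriding any earlier name.

The points of $O$ are never misnamed. The nodes containing any other point $x$ form a chain. So $x$ inherits the least $i$ that claims a node containing $x$, if there is one.

*Its size.* The cubes claimed by $i$ are disjoint. By (3), they lie in a ball of radius $3.5\,r_i\sqrt D\le7\lambda_i\sqrt D$. A ball of radius $R\sqrt D$ in $\mathbb R^D$ has volume at most $(R\sqrt{2\pi e})^D$. So $i$ claims at most $(7\sqrt{2\pi e})^D\le29^D$ cubes, and the naming has size at most $M$.

*Its error.* Fix $x\in C_j'$. For each $i\le j$ with $r_i>0$, let $z_i$ be the center of the cube of side $\lambda_i$ containing $f(x)$. Put $v_i=x-a_i$ and $\xi_i=z_i-f(x)$, so that
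$$z_i-f(a_i)=Gv_i+\xi_i.$$
Since $\Delta$ is an integer multiple of $\lambda_i$, the shift makes $\xi_i$ uniform in $[-\lambda_i/2,\lambda_i/2]^D$ for every value of $G$. Thus $\xi_i$ is independent of $G$.

Consider the following events, omitting any whose radius $r_i$ or $r_j$ is zero:

- the event in (1) for $v_i$, for each $i\le j$;
- the event in (2) for $(w_{ij},v_i,\xi_i,r_i)$, for each $i<j$ with $\|v_i\|\le8r_i$;
- the event in (2) for $(w_{jl},v_j,\xi_j,r_j)$, for each $l>j$.

There are at most $2k$ of them. They all hold except with probability $4ke^{-c\gamma^2D}\le1/(4K)$. Assume that they do.

First, $j$ claims a node containing $x$. This is clear if $r_j=0$. Otherwise $\|v_j\|\le r_j$, so $\|Gv_j+\xi_j\|\le2.5\,r_j\sqrt D$ and (3) holds. Condition (4) follows from $\langle w_{jl},v_j\rangle\le\theta_{jl}$ and (2).

Second, no $i<j$ claims a node containing $x$. This is clear if $r_i=0$. If $r_i>0$ and $\|v_i\|>8r_i$, then $\|Gv_i+\xi_i\|>3.5\,r_i\sqrt D$, so (3) fails. In the remaining case, (2) gives
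$$\tfrac1D\langle Gw_{ij},Gv_i+\xi_i\rangle>\langle w_{ij},v_i\rangle-\gamma r_i/2\ge\theta_{ij}+\gamma r_i/2,$$
so (4) fails. Hence $x$ inherits the name $j$. $\square$

*Proof of Theorem 3.1.* Name each of the $T$ hierarchies as in Lemma 3.5. A fixed point is misnamed independently in each, and at most $T/(4K)=6m$ times in expectation. By the Chernoff bound, it is misnamed more than $T/(2K)=12m$ times with probability at most $e^{-2m}$. So with probability at least $1-me^{-2m}\ge1-2^{-m}$, this happens to no point.

On that event, Lemmas 3.3 and 3.4 give a combination of weight at most $W=8KM+3$ of the features in step 3 that decides purity. It does so for all sets $h$ simultaneously, so Theorem 2.1 applies whichever requests the teacher chooses.

We have $|\mathcal H|\le2m^{3+8/\gamma^2}$. Since $k,\nu\le m$, the number of features is
$$N\le2mT(\nu+1)|\mathcal H|+1=m^{O(1/\gamma^2)}.$$
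Also $D=O(\log(k+\nu)/\gamma^2)$, so $W=(k+\nu)^{O(1/\gamma^2)}$. The number of queries is therefore at most $4W^2\ln(2N)=(k+\nu)^{O(1/\gamma^2)}\log m$.

If the event fails, the trivial algorithm adds fewer than $m$ queries. This contributes at most $m2^{-m}$ to the expectation. Finally, $|\Lambda|\le m^2$, so building the features and running all rounds takes time $d\,m^{O(1/\gamma^2)}$. $\square$

## 4 Properties of the Data

We now leave Euclidean space, so random projection is no longer available. We instead identify the cluster of $x(h)$ by searching outward from that point until a center is found.

A *rule* has the form "if some feature in the set $F$ equals 1, answer $b$", where $b=1$ means pure and $b=-1$ means impure. A list of rules gives the answer of the first rule that applies.

**Lemma 4.1.** *Suppose a list of $\ell$ rules, each with at most $s$ features, gives the correct answer for every $h$ with $|h|\ge2$. Then a combination of weight at most $(s+1)^\ell$ decides purity.*

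*Proof.* Give each feature of the $t$-th rule the coefficient $b_t(s+1)^{\ell-t}$, where $b_t$ is the answer of that rule. If the $t$-th rule is the first to apply, it contributes at least $(s+1)^{\ell-t}$ with the correct sign. All later rules together contribute at most $s\sum_{j<\ell-t}(s+1)^j=(s+1)^{\ell-t}-1$ in absolute value. The same geometric sum bounds the total weight. $\square$

### 4.1 Center Proximity

Let $\operatorname{dist}$ be any metric on $S$, and let $\alpha=1+\varepsilon$ with $0<\varepsilon\le1$.

**$\alpha$-CENTER PROXIMITY.** There are unknown centers $c_1,\dots,c_k\in S$ such that $\operatorname{dist}(x,c_j)>\alpha\operatorname{dist}(x,c_i)$ whenever $x\in C_i$ and $j\ne i$.

Searching through all distance scales would make the rule list too long. The main point of the next proof is that only $O(\varepsilon^{-1}\log(2/\varepsilon))$ scales matter for a given $h$.

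**Theorem 4.2.** *If the target satisfies $(1+\varepsilon)$-center proximity, a deterministic algorithm finds it with $k^{O(\varepsilon^{-1}\log(2/\varepsilon))}\log m$ queries. The running time is a polynomial in $m$ whose degree does not depend on $\varepsilon$.*

*Proof.* For $|h|\ge2$, write $x=x(h)$ and $R=\max_{y\in h}\operatorname{dist}(x,y)>0$. Put $L=\lceil\log_\alpha(6/\varepsilon^2)\rceil$ and
$$R_t=\frac\varepsilon3\,\alpha^tR\qquad(0\le t\le L),$$
so that $R_L\ge2R/\varepsilon$. For $p,q\in S$, define two kinds of features:

- $\mathrm{near}_{t,p}(h)=1$ if $\operatorname{dist}(x,p)\le R_t$;
- $\mathrm{lost}_{t,p,q}(h)=1$ if $\operatorname{dist}(x,p)\le R_t$ and some $y\in h$ is strictly closer to $q$ than to $p$.

Together with the constant feature, there are $O(Lm^2)$ of them. For $t=0,1,\dots,L$ in turn, list these two rules:

1. If $\mathrm{lost}_{t,c_a,c_b}(h)=1$ for some $a\ne b$, answer impure.
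2. If $\mathrm{near}_{t,c_a}(h)=1$ for some $a$, answer pure.

End the list with a rule that always answers pure.

We check that the list is correct. Let $x\in C_i$ and $\rho=\operatorname{dist}(x,c_i)$. Every point belongs to the cluster of its unique nearest center.

Suppose first that $\rho>R_L$. Then only the last rule applies. We have $\varepsilon\rho>2R$, so for $y\in h$ and $j\ne i$,
$$\operatorname{dist}(y,c_j)>\alpha\rho-R>\rho+R\ge\operatorname{dist}(y,c_i).$$
Hence $h$ is pure, and the answer is correct.

Otherwise let $t$ be least with $\rho\le R_t$. No rule at an earlier scale applies. If $h$ is impure, it contains a point of some $C_j$ with $j\neq i$. Then $\mathrm{lost}_{t,c_i,c_j}(h)=1$, and the answer is correct.

If $h$ is pure, we claim that $c_i$ is the only center within distance $R_t$ of $x$. For $t\ge1$, this holds because $\operatorname{dist}(x,c_j)>\alpha\rho>\alpha R_{t-1}=R_t$ for $j\ne i$. For $t=0$, suppose another center $c_j$ is within $R_0$ of $x$. Then $\operatorname{dist}(c_i,c_j)\le2R_0$, and every $y\in C_i$ satisfies
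$$\alpha\operatorname{dist}(y,c_i)<\operatorname{dist}(y,c_j)\le\operatorname{dist}(y,c_i)+2R_0.$$
So $\operatorname{dist}(y,x)<2R_0/\varepsilon+R_0\le R$ for all $y\in C_i$. Since $h\subseteq C_i$, this contradicts the definition of $R$, and the claim follows.

By the claim and the purity of $h$, the first rule at scale $t$ does not apply, while the second does. The answer is again correct.

The list has $2L+3$ rules with at most $k^2$ features each. Lemma 4.1 and Theorem 2.1 give $k^{O(L)}\log m$ queries, and $L=O(\varepsilon^{-1}\log(2/\varepsilon))$. If the resulting bound exceeds $m$, we run the trivial algorithm instead. Otherwise $L=O(\log m)$ and there are at most $m+1$ rounds, which gives the stated running time. $\square$

### 4.2 Average Attraction

Let $\operatorname{sim}:S\times S\to[-1,1]$ be any similarity function, and let $0<\gamma\le1$. Write $\operatorname{sim}(x,A)$ for the average similarity of $x$ to a set or tuple $A$. The following property is from [BBV08].

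**$\gamma$-AVERAGE ATTRACTION.** For $x\in C_i$ and $j\ne i$, we have $\operatorname{sim}(x,C_i)\ge\operatorname{sim}(x,C_j)+\gamma$.

**Theorem 4.3.** *If the target satisfies $\gamma$-average attraction, a deterministic algorithm finds it with $k^{O(1/\gamma)}\log^2m$ queries, in time $m^{O(\gamma^{-2}\log m)}$.*

*Proof.* Let $n=\lceil32\gamma^{-2}\ln(4m)\rceil$. By Hoeffding's inequality and a union bound, each $C_i$ has an $n$-tuple $A_i$ of its points with $|\operatorname{sim}(x,A_i)-\operatorname{sim}(x,C_i)|\le\gamma/4$ for all $x\in S$. Hence
$$\operatorname{sim}(x,A_i)\ge\operatorname{sim}(x,A_j)+\gamma/2\qquad(x\in C_i,\ j\ne i).$$

Put $\theta_t=1-t\gamma/2$ for $0\le t\le\lceil4/\gamma\rceil$. For all $n$-tuples $A,B$ of points, let $\mathrm{near}_{t,A}(h)=1$ if $\operatorname{sim}(x(h),A)\ge\theta_t$. Let $\mathrm{lost}_{t,A,B}(h)=1$ if, in addition, some $y\in h$ has $\operatorname{sim}(y,B)>\operatorname{sim}(y,A)$. Form the list of the previous proof, with $A_1,\dots,A_k$ in place of the centers.

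Let $x=x(h)\in C_i$, and let $t$ be least with $\operatorname{sim}(x,A_i)\ge\theta_t$. Such a $t$ exists because the last threshold is at most $-1$. No earlier rule applies. We have $\operatorname{sim}(x,A_i)<\theta_t+\gamma/2$, so $\operatorname{sim}(x,A_j)<\theta_t$ for all $j\ne i$. Thus the first rule at scale $t$ applies exactly when $h\not\subseteq C_i$, and otherwise the second does.

The list is therefore correct. It has $O(1/\gamma)$ rules with at most $k^2$ features each, out of $O(m^{2n}/\gamma)$ features in all. Lemma 4.1 and Theorem 2.1 complete the proof. $\square$

## 5 Dynamic model

In the dynamic model of [AZ10], the target partitions a domain $X$ known to the algorithm. In each round the algorithm clusters a fresh batch of points from $X$, and the teacher may answer with a request that is valid for that batch. The cost is the total number of requests.

**Corollary 5.1.** *Suppose $X$ is finite and the target on $X$ satisfies the assumption of Theorem 2.2, 3.1, 4.2 or 4.3. Then that theorem's query bound, with $m=|X|$, holds in the dynamic model, even for adversarial batches. Its time bound holds for each round.*

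*Proof.* Build the features on $X$, and run step 3 of Section 2.1 on the current batch. Every request still identifies a subset of $X$ on which the prediction was wrong, and the analyses use nothing else about requests. The trivial algorithm also carries over: it remembers all merges and restricts the resulting partition of $X$ to each batch. $\square$

## 6 Conclusions and open problems

We have shown that split and merge requests suffice to recover linearly separable clusters efficiently under any constant relative margin, in any dimension. The same holds in any metric under center proximity with any fixed factor above 1. The following questions remain.

1. Can the exponent of $k$ be made independent of the margin? For $\nu=0$, the proof of Lemma 3.4 shows that each cluster is an intersection of $k-1$ members of $\mathcal H$. The generic algorithm of [AZ10] then needs only $O(k^2\gamma^{-2}\log m)$ queries, but it takes time exponential in $k$.
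2. Must the exponent of the running time in Theorem 3.1 grow as $\gamma\to0$?
3. Can Theorem 4.3 be made to run in polynomial time?
4. Our intermediate proposals may contain many clusters. Do similar bounds hold when each proposal is limited to $\mathrm{poly}(k,\log m)$ clusters?
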